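\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\tr}{\operatorname{tr}}

\title{Beating Polyak's rate by tuning one learning rate:\\
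universal schedules and tower-type bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizers such as Adam are commonly run with a schedule whose shape is fixed in advance and whose amplitude, the learning rate, is tuned to the problem. For constant schedules Dereich, Jentzen, and Riekert showed that Adam converges locally with Polyak's rate $(\sqrt\chi-1)/(\sqrt\chi+1)$, where $\chi$ is the condition number. We ask whether tuning this one number can beat Polyak's rate on all problems, and we show that it can. For every momentum parameter $\alpha\in[0,1)$ we construct a single bounded schedule with which, for suitable learning rates, momentum and Adam converge locally with rate $\sqrt\alpha$, in every dimension and for every $\chi$. For $\alpha=0$, gradient descent and RMSprop converge superlinearly. We then determine the price. In dimension $d$, any fixed improvement on Polyak's rate requires a number of iterations, and a number of trial learning rates, that is a \emph{tower of exponentials of height $\Theta(d)$}, and such numbers suffice. The lower bounds hold for Adam with every schedule. For almost all condition numbers and target rates we identify the height up to $o(d)$.
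\end{abstract}

\tableofcontents

\section{Introduction}

When a neural network is trained by gradient descent (GD), momentum \cite{Polyak}, RMSprop \cite{Hinton}, or Adam \cite{KingmaBa}, the step size in iteration $n$ usually has the form $\gamma h_n$. The \emph{schedule} $(h_n)_{n\in\N}$ is chosen beforehand, and the \emph{learning rate} $\gamma$ is tuned on the objective function at hand, often by a grid search.

Dereich, Jentzen, and Riekert \cite{DJR} introduced a notion of local convergence rate with exactly this order of choices: first the optimizer, then the objective function, and then one real number $\gamma$. For constant schedules they proved that RMSprop attains the rate $(\chi-1)/(\chi+1)$ of GD, and that Adam with a suitable momentum parameter attains Polyak's rate
\begin{equation}
\varrho_*(\chi)=\frac{\sqrt\chi-1}{\sqrt\chi+1}=\tanh\Bigl(\frac{\log\chi}{4}\Bigr).
\end{equation}

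The rate $\varrho_*(\chi)$ is usually regarded as optimal. However, the known lower bounds either let the dimension grow with the number of iterations, or fix all step sizes before the objective function is chosen. Neither kind applies to the order of choices in \cite{DJR}. This leads to the following question.
\begin{quote}
\emph{Can a fixed schedule with one tuned learning rate beat Polyak's rate on all problems of a given dimension? If so, at what cost?}
\end{quote}
Theorem~\ref{thm:schedule} answers the first part and Theorem~\ref{thm:tower} the second.

\subsection{Rate of convergence}

An \emph{optimizer} on $\R^d$ is a sequence $\Phi$ of functions $\Phi_n\colon(\R^d)^n\to\R^d$, $n\in\N$. Given $\cL\in C^2(\R^d,\R)$, $\gamma>0$, and $\Theta_0\in\R^d$, it generates the iterates
\begin{equation}\label{eq:process}
\Theta_n=\Theta_{n-1}-\gamma\,\Phi_n\bigl(\nabla\cL(\Theta_0),\dots,\nabla\cL(\Theta_{n-1})\bigr),\qquad n\in\N.
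\end{equation}
A \emph{problem} is a pair $(\cL,\psi)\in C^2(\R^d,\R)\times\R^d$ such that $\nabla\cL(\psi)=0$ and $H=(\Hess\cL)(\psi)$ is positive definite. Its \emph{spectrum} is the spectrum of $H$.

\begin{definition}[Rate of convergence, {\cite[Definition~1.1]{DJR}}]\label{def:rate}
Let $\chi\ge1$ and $\varrho\in[0,1)$. An optimizer \emph{converges with $\chi$-rate $\varrho$} if for every $\rho\in(\varrho,1)$, every $r>0$, and every problem with spectrum in $[r,r\chi]$ there are $\gamma,\delta>0$ such that $\|\Theta_0-\psi\|<\delta$ implies $\sup_n\rho^{-n}\|\Theta_n-\psi\|<\infty$.
\end{definition}

As in \cite[Subsection~4.6]{DJR}, the four optimizers can be treated as one family.

\begin{definition}[Adam-type optimizers]\label{def:adam}
Let $\alpha\in[0,1)$, $\beta\in[0,1]$, $\eps>0$, and let $(a_n)$ and $(b_n)$ be positive sequences with limit $1$. With all operations taken componentwise, put
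\begin{equation}
\begin{gathered}
\m_n=(1-\alpha)\sum_{k=1}^n\alpha^{n-k}g_k,\qquad
\bbM_n=(1-\beta)\sum_{k=1}^n\beta^{n-k}g_k^2,\\
\Phi_n(g_1,\dots,g_n)=\frac{a_n\m_n}{\eps+b_n\sqrt{\bbM_n}}.
\end{gathered}
\end{equation}
We call $\Phi$ an \emph{Adam-type optimizer with momentum $\alpha$}.
\end{definition}

Adam is the case $\beta<1$, $a_n=(1-\alpha^n)^{-1}$, $b_n=(1-\beta^n)^{-1/2}$. With $a_n=b_n=1$ one obtains RMSprop for $\alpha=0$, momentum for $\beta=\eps=1$, and GD if both conditions hold.

\subsection{First main result: Convergence speeds with a universal schedule}

\begin{theorem}[Universal schedules]\label{thm:schedule}
For every $\alpha\in[0,1)$ there is a sequence $(h_n)_{n\in\N}$ in $(0,3]$ with the following property. Let $d\in\N$, let $\Phi$ be an Adam-type optimizer on $\R^d$ with momentum $\alpha$, and consider the scheduled optimizer $(h_n\Phi_n)_{n\in\N}$. Then
\begin{enumerate}[label=(\roman*)]
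\item the scheduled optimizer converges with $\chi$-rate $\sqrt\alpha$ for every $\chi\ge1$, and
\item for every problem, with smallest eigenvalue $\lambda_{\min}$, there is a dense $G_\delta$ subset of the half-line $\bigl(\frac{\eps}{(1-\alpha)\lambda_{\min}},\infty\bigr)$ such that, for every $\gamma$ in this set and all $\Theta_0$ in a neighborhood of $\psi$,
\begin{equation}
\limsup_{n\to\infty}\|\Theta_n-\psi\|^{1/n}\le\sqrt\alpha.
\end{equation}
\end{enumerate}
\end{theorem}

Thus one schedule makes GD and RMSprop converge superlinearly, and one schedule gives Adam with the default $\alpha=0.9$ a rate below $0.95$, however large $\chi$ is. By comparison, the rate $\sqrt\alpha$ in \cite{DJR} requires $\sqrt\alpha\ge\varrho_*(\chi)$. Theorem~\ref{thm:schedule} is proved in Subsection~\ref{ssec:local}.

\subsection{Second main result: The cost of beating Polyak's rate}

We measure the cost within a much larger class of methods. It contains all Adam-type optimizers with arbitrary schedules, also if $\alpha$, $\beta$, and $\eps>0$ vary with $n$.

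\begin{definition}[Horizon and grid size]\label{def:cost}
An optimizer is \emph{linearizable} if there are real numbers $c_{n,k}$ such that, for every $n$, we have $\Phi_n(0)=0$ and $\Phi_n(g)=\sum_{k=1}^nc_{n,k}g_k+o(\|g\|)$ as $g=(g_1,\dots,g_n)\to0$. For a given optimizer and problem let
\begin{equation}
\fe_n(\gamma)=\limsup_{\Theta_0\to\psi}\frac{\|\Theta_n-\psi\|}{\|\Theta_0-\psi\|}.
\end{equation}
Let $d\in\N$, $\chi>1$, and $\rho\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item The \emph{horizon} $\cN(d,\chi,\rho)$ is the least $n\in\N$ for which some linearizable optimizer on $\R^d$ has the following property: for every problem with spectrum in $[1,\chi]$ there is $\gamma>0$ with $\fe_n(\gamma)\le\rho^n$.
\item The \emph{grid size} $\cG(d,\chi,\rho)$ is the least cardinality of a finite set $\Gamma\subset(0,\infty)$ for which some linearizable optimizer on $\R^d$ has the following property: for every problem with spectrum in $[1,\chi]$ there is $\gamma\in\Gamma$ with $\limsup_n\fe_n(\gamma)^{1/n}\le\rho$.
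\end{enumerate}
\end{definition}

So $\cN$ counts iterations when tuning is unrestricted, and $\cG$ counts trial learning rates when time is unrestricted. For $\rho>\varrho_*(\chi)$, Chebyshev step sizes \cite{Young} give $\cG=1$ and a bound on $\cN$ that is independent of $d$.

To describe what happens for $\rho<\varrho_*(\chi)$, let $\log^*x$ be the number of times that $\log_2$ has to be applied to $x$ to reach a value at most $1$. It inverts the tower function $2,2^2,2^{2^2},\dots$ Let $\cP_n$ be the set of real polynomials $p$ of degree at most $n$ with $p(0)=1$. For $\Lambda>0$ and $\rho\in(0,1)$ put
\begin{equation}\label{eq:v}
\begin{gathered}
S_n(p,\rho)=\{t\in\R\colon|p(e^t)|<\rho^n\},\\
v(\Lambda,\rho)=\sup_{n\in\N,\ p\in\cP_n}\ \inf_\nu\ \sup_{\sigma\in\R}\ \nu\bigl(S_n(p,\rho)-\sigma\bigr),
\end{gathered}
\end{equation}
where $\nu$ ranges over the Borel probability measures supported in $[0,\Lambda]$.

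\begin{theorem}[Tower-type bounds]\label{thm:tower}
Let $\chi>1$ and $0<\rho<\varrho_*(\chi)$, and define the real number $k>1$ by $\rho=\varrho_*(\chi^{1/k})$. Let $X_d$ be either $\cN(d,\chi,\rho)$ or $\cG(d,\chi,\rho)$. Then $X_d$ is finite for every $d$, and the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item We have
\begin{equation}
1-\frac1k\le\liminf_{d\to\infty}\frac{\log^*X_d}{d}
\le\limsup_{d\to\infty}\frac{\log^*X_d}{d}\le1-\frac1{\lfloor k\rfloor+1}.
\end{equation}
\item If $v$ is continuous at $(\log\chi,\rho)$, which is the case for Lebesgue almost all $(\chi,\rho)$, then
\begin{equation}
\lim_{d\to\infty}\frac{\log^*X_d}{d}=1-v(\log\chi,\rho).
\end{equation}
\end{enumerate}
The upper bounds are attained by GD with periodic nonnegative schedules.
\end{theorem}

Theorem~\ref{thm:tower} is proved in Subsection~\ref{ssec:height}. The gap between the bounds in (i) tends to zero as $k$ increases to an integer, and as $k\to\infty$. For example, for $k$ just below $2$, when the target is almost Polyak's rate for the condition number $\sqrt\chi$, the tower has height about $d/2$.

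The lower bound gives a strong sense in which the rate of Adam in \cite{DJR} is optimal. To exclude a fixed improvement at iteration $n$, for any schedule and with perfect tuning of $\gamma$, quadratic problems of dimension $O(\log^*n)$ suffice. In particular, Theorem~\ref{thm:schedule} does not provide a practical method.

The tower arises as follows. On a logarithmic axis, $\gamma$ translates the spectrum. The error polynomial of the optimizer can be small on a set that catches a fraction $v$ of the eigenvalues. Elsewhere it can be small only in very short intervals around clusters of its zeros. Placing one eigenvalue in such an interval leaves so little freedom in $\gamma$ that exponentially more clusters are needed for the next eigenvalue.

Throughout, $\gamma$ is the only parameter tuned to the individual problem. We do not compute $v$ in closed form, and we do not claim that $\sqrt\alpha$ in Theorem~\ref{thm:schedule} is best possible for $\alpha>0$.

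\subsection{Literature review}

The classical lower bound \cite[Theorem~2.1.13]{Nesterov} uses an infinite-dimensional quadratic, and its finite-dimensional versions need a dimension at least of order $n$. This cannot be avoided for general first-order methods, because the conjugate gradient method terminates after $d$ steps on quadratics. The closest lower bound to ours is due to Arjevani and Shamir \cite[Theorem~1]{AS}. It is independent of the dimension, and it covers methods whose coefficients depend only on time and on the endpoints of the spectral interval. Its polynomial argument treats the case in which the grid $\Gamma$ is a single point. For scalar coefficients, Theorem~\ref{thm:tower} extends this to grids of tower size and shows that the bound fails beyond them.

Young \cite{Young} showed that GD attains Polyak's rate on quadratics with Chebyshev step sizes; see \cite{AGZ} for stable orderings of these steps. For general smooth strongly convex functions we refer to the silver schedule \cite{AP} and to the recent lower bounds \cite{JH,LY}. In all of these works the step sizes are fixed before the objective function is chosen from its class.

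The closest upper bounds are due to Goujaud et al.\ \cite{GSDTP} and Oymak \cite{Oymak}. They beat Polyak's rate with cyclical step sizes when the spectrum has gaps, and they adapt the cycle to these gaps. The work \cite{GSDTP} also expresses the rate of cyclical momentum through the trace of a product of transfer matrices, and it proves local convergence for nonquadratic functions. In Theorem~\ref{thm:schedule} nothing is assumed about the spectrum, and the schedule depends only on $\alpha$.

Several ideas in our proofs come from elsewhere. Building a sequence from repeated words with rare insertions is familiar from limit-periodic Schr\"odinger operators; see Avila \cite{Avila}. Erd\H{o}s and Kakutani \cite{EK} constructed a null set that contains a similar copy of every finite set, and the nested intervals in Proposition~\ref{prop:upper} follow that line of thought. Lemma~\ref{lem:polya} adapts P\'olya's argument of pushing intervals together, and Lemma~\ref{lem:cover} is a variant of Cartan's lemma; see \cite{Lubinsky} for a survey of both estimates. The passage from linear to nonlinear iterations follows \cite{DJR,Polyak}. We are not aware of earlier tower-type bounds for learning rate tuning.

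\subsection{Structure of this article}

Section~\ref{sec:adam} constructs the universal schedules and proves Theorem~\ref{thm:schedule}. Section~\ref{sec:poly} reduces linearizable optimizers to polynomials and estimates $v$. Section~\ref{sec:lower} constructs spectra for which no learning rate works. Section~\ref{sec:upper} constructs the matching schedules and proves Theorem~\ref{thm:tower}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $|E|$ for the Lebesgue measure of a set $E$, and $\#E$ for its cardinality. We put $E-F=\{x-y\colon x\in E,\ y\in F\}$ and $\log^+=\max\{\log,0\}$. The set $\cP_n^+\subset\cP_n$ consists of the polynomials $y\mapsto\prod_{k=1}^n(1-h_ky)$ with $h_1,\dots,h_n\ge0$. Finally, $\ell(\rho)=4\operatorname{artanh}\rho$, so that $\varrho_*(e^{\ell(\rho)})=\rho$.

\section{Analysis of Adam with a universal schedule}\label{sec:adam}

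Throughout this section $\alpha\in[0,1)$ is fixed. We first construct the schedule for a linear recursion in $\R^2$ and then treat Adam-type optimizers as perturbations of it.

\subsection{Properties of transfer matrices}

For $w\ge0$ let
\begin{equation}
A(w)=\begin{bmatrix}1-w&-\alpha w\\1&\alpha\end{bmatrix}.
\end{equation}
We have $\det A(w)=\alpha$, $\tr A(w)=1+\alpha-w$, and $\|A(w)\|\le2+2w$.

\begin{lemma}[Three steps cancel any trace]\label{lem:trace}
For every $X\in\R^{2\times2}$ there is $w\in(0,3]$ with $\tr(A(w)^3X)=0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
With $T=\tr A(w)$, the Cayley--Hamilton theorem gives $A(w)^3=(T^2-\alpha)A(w)-\alpha TI$. For $w_\pm=1+\alpha\pm\sqrt\alpha\in(0,3]$ this yields $A(w_\pm)^3=\pm\alpha^{3/2}I$. Hence $\tr(A(w)^3X)$ takes opposite values at $w_-$ and $w_+$, and it vanishes somewhere in $[w_-,w_+]$.
\end{proof}

\subsection{Construction of the schedule}

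\begin{prop}[Uniform decay for generic parameters]\label{prop:schedule}
There are a sequence $(h_n)_{n\in\N}$ in $(0,3]$ and a dense $G_\delta$ set $Y\subset(1,\infty)$ such that for all $y\in Y$ and $\rho>\sqrt\alpha$ there is $C\ge1$ with
\begin{equation}\label{eq:uniform}
\|A(yh_n)\cdots A(yh_{l+1})\|\le C\rho^{n-l}\qquad\text{for all }0\le l\le n.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:schedule}]
A \emph{word} is a finite sequence $V=(x_1,\dots,x_L)$ in $(0,3]$. Put $M_V(y)=A(yx_L)\cdots A(yx_1)$. Let $y_1,y_2,\dots$ enumerate the rationals in $(1,\infty)$, and let $\rho_k\in(\sqrt\alpha,1)$ decrease to $\sqrt\alpha$. We define words $V_k$ of length $L_k$ recursively, starting with $V_0=(1)$.

Given $V_{k-1}$, take $w$ from Lemma~\ref{lem:trace} for $X=M_{V_{k-1}}(y_k)^2$, and let $W$ be the concatenation
\begin{equation}
W=V_{k-1}\ \bigl(\tfrac w{y_k},\tfrac w{y_k},\tfrac w{y_k}\bigr)\ V_{k-1}.
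\end{equation}
The matrix $M_W(y_k)$ has trace zero and determinant $\alpha^{2L_{k-1}+3}$, so its square is $-\alpha^{2L_{k-1}+3}I$. Let $V_k$ consist of an even number of copies of $W$. Then $\|M_{V_k}(y_k)\|=\alpha^{L_k/2}$. Since $\rho_k>\sqrt\alpha$, we can take so many copies that $y_k$ belongs to the open set
\begin{equation}
Y_k=\bigl\{y>1\colon(2+6y)^3\,\|M_{V_k}(y)\|<\rho_k^{L_k+3}\bigr\}.
\end{equation}
Each $V_{k-1}$ is an initial segment of $V_k$. Let $(h_n)$ be the infinite sequence that extends all these words.

Fix $k$ and $y\in Y_k$. By induction on $j\ge k$, the word $V_j$ consists of copies of $V_k$, begins and ends with such a copy, and has either zero or three letters between consecutive copies. Hence $(h_n)$ splits into blocks, each of which is $V_k$ followed by zero or three letters. A single letter contributes a matrix of norm at most $2+6y$. By the definition of $Y_k$, a block of length $L$ therefore contributes a matrix of norm at most $\rho_k^{L_k+3}\le\rho_k^L$. Every segment $h_{l+1},\dots,h_n$ consists of whole blocks and at most $2(L_k+3)$ further letters. This proves \eqref{eq:uniform} with $\rho=\rho_k$ and a constant that depends only on $k$ and $y$.

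It follows that $Y=\bigcap_N\bigcup_{k\ge N}Y_k$ has the required property. Each union is open and dense in $(1,\infty)$, so $Y$ is a dense $G_\delta$ set by Baire's theorem.
\end{proof}

\subsection{Local convergence of scheduled Adam-type optimizers}\label{ssec:local}

Because \eqref{eq:uniform} is uniform in the starting time $l$, it is stable under small perturbations.

\begin{prop}[Local convergence]\label{prop:local}
Let $(h_n)$ and $Y$ be as in Proposition~\ref{prop:schedule}, let $\Phi$ be an Adam-type optimizer with momentum $\alpha$, and let $(\cL,\psi)$ be a problem. Let $\gamma>0$, put $\bar\gamma=\gamma(1-\alpha)/\eps$, and assume that $\bar\gamma\lambda\in Y$ for every eigenvalue $\lambda$ of $H$. Then there is $\delta>0$ such that for every $\rho>\sqrt\alpha$ there is $C>0$ for which the iterates of $(h_n\Phi_n)_{n\in\N}$ satisfy
\begin{equation}\label{eq:local}
\|\Theta_n-\psi\|\le C\rho^n\|\Theta_0-\psi\|\qquad\text{whenever }n\in\N\text{ and }\|\Theta_0-\psi\|<\delta.
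\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
We may assume $\psi=0$. Let $H_n=\int_0^1(\Hess\cL)(\xi\Theta_{n-1})\,d\xi$, so that $\nabla\cL(\Theta_{n-1})=H_n\Theta_{n-1}$. Let $D_n$ be the diagonal matrix with diagonal $a_n\eps/(\eps+b_n\sqrt{\bbM_n})$. The vectors $z_0=(\Theta_0,0)$ and $z_n=(\Theta_n,(1-\alpha)^{-1}H^{-1}\m_n)$ satisfy
\begin{equation}
z_n=B_nz_{n-1},\qquad
B_n=\begin{bmatrix}I-\bar\gamma h_nD_nH_n&-\alpha\bar\gamma h_nD_nH\\H^{-1}H_n&\alpha I\end{bmatrix}.
\end{equation}
Let $A_n$ be the matrix obtained from $B_n$ by replacing $D_n$ with $I$ and $H_n$ with $H$. Since $h_n\le3$ and $\|D_n\|\le\sup_ja_j$, there is a constant $C_0$ with
\begin{equation}\label{eq:perturb}
\|B_n-A_n\|\le C_0\bigl(\|D_n-I\|+\|H_n-H\|\bigr).
\end{equation}

We claim that for every $\rho>\sqrt\alpha$ there are $\eta>0$ and $C\ge1$ such that, for all $0\le l<n$,
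\begin{equation}\label{eq:robust}
\max_{l<j\le n}\|B_j-A_j\|\le\eta\quad\Longrightarrow\quad\|z_n\|\le C\rho^{n-l}\|z_l\|.
\end{equation}
Indeed, choose $\rho_0\in(\sqrt\alpha,\rho)$. In an orthonormal eigenbasis of $H$, the matrix $A_n$ is the direct sum of the matrices $A(\bar\gamma\lambda h_n)$. So \eqref{eq:uniform} gives $\|A_n\cdots A_{l+1}\|\le C\rho_0^{n-l}$ for all $l\le n$. Expand the product of the matrices $A_j+(B_j-A_j)$. A term with $i$ factors of the second kind has norm at most $C^{i+1}\eta^i\rho_0^{n-l-i}$. The sum therefore has norm at most $C(\rho_0+C\eta)^{n-l}$, and $\eta=(\rho-\rho_0)/C$ proves the claim.

Now fix $\rho_1\in(\sqrt\alpha,1)$ and the corresponding $\eta$ and $C$. The entries of $\bbM_n$ are at most $\max_{j<n}\|\nabla\cL(\Theta_j)\|^2$, and $a_n,b_n\to1$. By \eqref{eq:perturb} there are $N\in\N$, $r>0$, and $C_1\ge1$ such that $\max_{j<n}\|\Theta_j\|<r$ implies $\|B_n\|\le C_1$ and, if $n>N$, also $\|B_n-A_n\|\le\eta$. With $C_2=C(C_1/\rho_1)^N$, we obtain from \eqref{eq:robust} that
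\begin{equation}
\max_{j<n}\|\Theta_j\|<r\quad\Longrightarrow\quad\|z_n\|\le C_2\rho_1^n\|\Theta_0\|.
\end{equation}
Put $\delta=r/C_2$. By induction, the estimate on the right holds for all $n$ if $\|\Theta_0\|<\delta$. Consequently $H_n\to H$, $\bbM_n\to0$, and $B_n-A_n\to0$, uniformly over these initial values. For an arbitrary $\rho>\sqrt\alpha$ we can thus apply \eqref{eq:robust} with one sufficiently large $l$, which gives \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
The learning rates allowed in Proposition~\ref{prop:local} form the finite intersection $\bigcap_\lambda\frac{\eps}{(1-\alpha)\lambda}Y$. By Baire's theorem this is a dense $G_\delta$ subset of the half-line in (ii). Both assertions now follow from \eqref{eq:local}.
\end{proof}

\section{Analysis of linearizable optimizers}\label{sec:poly}

In this section we express Definition~\ref{def:cost} in terms of polynomials and bound the function $v$ from \eqref{eq:v}.

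\subsection{Reduction to polynomials}

\begin{lemma}[Error polynomials]\label{lem:poly}
For every linearizable optimizer there are $p_n\in\cP_n$, $n\in\N$, such that for every problem with eigenvalues $\lambda_1,\dots,\lambda_d$ and every $\gamma>0$ we have
\begin{equation}
\fe_n(\gamma)=\max_i|p_n(\gamma\lambda_i)|.
\end{equation}
For GD with schedule $(h_n)$ we have $p_n(y)=\prod_{k=1}^n(1-h_ky)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Put $p_0=1$ and $p_n(y)=p_{n-1}(y)-y\sum_{k=1}^nc_{n,k}p_{k-1}(y)$. Induction in \eqref{eq:process} gives $\Theta_n-\psi=p_n(\gamma H)(\Theta_0-\psi)+o(\|\Theta_0-\psi\|)$ for every $n$. Hence $\fe_n(\gamma)=\|p_n(\gamma H)\|$, and the claim follows because $H$ is symmetric.
\end{proof}

Since $\bigl|1-y/|z|\bigr|\le|1-y/z|$ for $y\ge0$ and complex $z\ne0$, replacing the zeros by their moduli shows that
\begin{equation}\label{eq:positive}
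\text{for every }p\in\cP_n\text{ there is }p^+\in\cP_n^+\text{ with }|p^+|\le|p|\text{ on }[0,\infty).
\end{equation}
We also use the classical extremal property of Chebyshev polynomials (see, for example, \cite{GSDTP,Young}): for $\Lambda>0$, $n\in\N$, and $x=\tanh(\Lambda/4)$,
\begin{equation}\label{eq:chebyshev}
\min_{p\in\cP_n}\ \max_{0\le t\le\Lambda}|p(e^t)|=\frac2{x^n+x^{-n}}\in[x^n,2x^n].
\end{equation}

\subsection{The length of sublevel sets}

\begin{lemma}[A P\'olya-type inequality]\label{lem:polya}
For all $n\in\N$, $p\in\cP_n$, and $\rho\in(0,1)$ we have $|S_n(p,\rho)|\le\ell(\rho)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:polya}]
By \eqref{eq:positive} we may assume $p(e^t)=\prod_k(1-e^{t-\tau_k})$ with at most $n$ real numbers $\tau_k$. We may also assume that $S=S_n(p,\rho)$ is nonempty. It is then a finite union of bounded open intervals. The function $\varphi(t)=|S\cap(-\infty,t]|$ is nondecreasing and $1$-Lipschitz, and it maps the closure of $S$ onto $[0,|S|]$.

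Define $\tilde p\in\cP_n$ by $\tilde p(e^t)=\prod_k(1-e^{t-\varphi(\tau_k)})$. The number $\varphi(t)-\varphi(\tau_k)$ lies between $0$ and $t-\tau_k$, so $|\tilde p(e^{\varphi(t)})|\le|p(e^t)|$. Therefore $|\tilde p(e^t)|\le\rho^n$ for $0\le t\le|S|$, and \eqref{eq:chebyshev} gives $\tanh(|S|/4)\le\rho$.
\end{proof}

\begin{remark}
By Lemmas~\ref{lem:poly} and~\ref{lem:polya} and Fatou's lemma, the set of all $\log\gamma$ with $\limsup_n\fe_n(\gamma)^{1/n}<\rho$ has measure at most $\ell(\rho)$. For $\alpha=0$ the learning rates in Proposition~\ref{prop:local} are therefore generic in the sense of Baire but form a Lebesgue null set.
\end{remark}

\begin{cor}[Properties of $v$]\label{cor:v}
For all $\Lambda>0$ and $\rho\in(0,1)$ we have
\begin{equation}
\frac1{\lfloor\Lambda/\ell(\rho)\rfloor+1}\le v(\Lambda,\rho)\le\frac{\ell(\rho)}\Lambda.
\end{equation}
Moreover, $v$ is continuous almost everywhere.
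\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:v}]
For the upper bound take $\nu$ uniform on $[0,\Lambda]$ and use Lemma~\ref{lem:polya}. For the lower bound let $m=\lfloor\Lambda/\ell(\rho)\rfloor+1$. Then $\Lambda/m<\ell(\rho)$, so by \eqref{eq:chebyshev} there are $n$ and $p\in\cP_n$ with $[0,\Lambda/m]\subset S_n(p,\rho)$. Every $\nu$ gives mass at least $1/m$ to some translate of this interval.

The function $v$ is nonincreasing in $\Lambda$ and nondecreasing in $\rho$. Its restriction to a line $\Lambda+\rho=\mathrm{const}$ is thus monotone and has at most countably many discontinuities. By the same monotonicity, $v$ is continuous wherever this restriction is. The discontinuities of any function form a Borel set, so Fubini's theorem gives the last assertion.
\end{proof}

\section{Lower bounds for tuned learning rates}\label{sec:lower}

The aim of this section is Proposition~\ref{prop:lower}, which provides spectra that defeat all admitted learning rates at once.

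\subsection{A covering lemma}

If a polynomial is small at a point, then it is almost as small on a neighborhood of fixed size, unless the point lies in a sparse exceptional set. It is essential that the constants do not depend on the degree.

\begin{lemma}[Exceptional sets]\label{lem:cover}
Let $0<\rho<\rho'<1$ and $s>0$, and put
\begin{equation}
a=\tfrac12\log(\rho'/\rho),\qquad b=\frac a6,\qquad\kappa=\frac{as}{1+s},\qquad r_j=16^{1-j}s\quad(j\in\N).
\end{equation}
Let $n\in\N$, and let $p\in\cP_n^+$ have the zeros $e^{\tau_k}$. Then there are compact sets $E_j\subset\R$, $j\in\N$, such that
\begin{enumerate}[label=(\roman*)]
\item $E_j$ is covered by at most $j^2/b$ intervals of length $4r_j$,
\item every point of $E_j$ is within distance $r_j$ of some $\tau_k$, and
\item if $|p(e^t)|\le\rho^n$ and $t\notin\bigcup_jE_j$, then $[t-\kappa,t+\kappa]\subset S_n(p,\rho')$.
\end{enumerate}
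\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $\mu=\frac1n\sum_k\delta_{\tau_k}$, with zeros counted by multiplicity. This measure has mass at most $1$. Define the compact sets
\begin{equation}
E_j=\bigl\{t\in\R\colon\mu([t-r_j,t+r_j])\ge b/j^2\bigr\}.
\end{equation}
Item (ii) is immediate. A subset of $E_j$ whose points have mutual distances greater than $2r_j$ has at most $j^2/b$ elements. A maximal such subset gives the cover in (i).

For (iii) we use $|1-e^x|=|x|\int_0^1e^{x\xi}\,d\xi$ to write $\frac1n\log|p(e^t)|=U(t)-W(t)$, where
\begin{equation}
\begin{split}
U(t)&=\int\Bigl(\log\max\{|t-\tau|,s\}+\log\int_0^1e^{(t-\tau)\xi}\,d\xi\Bigr)\,\mu(d\tau),\\
W(t)&=\int\log^+\frac s{|t-\tau|}\,\mu(d\tau)\in[0,\infty].
\end{split}
\end{equation}
The two terms in the integrand of $U$ have Lipschitz constants $1/s$ and $1$. So $U$ is $(1+1/s)$-Lipschitz. If $t\notin\bigcup_jE_j$, then
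\begin{equation}
W(t)=\int_0^\infty\mu\bigl(\{\tau\colon|t-\tau|<se^{-x}\}\bigr)\,dx
\le(\log16)\sum_{j\ge1}\frac b{j^2}<6b=a.
\end{equation}
If also $|p(e^t)|\le\rho^n$, then $U(t)<\log\rho+a$. Hence $U<\log\rho+2a=\log\rho'$ on $[t-\kappa,t+\kappa]$. Since $W\ge0$, this proves (iii).
\end{proof}

\subsection{Spectra for which no learning rate works}

In the next result $t_1,\dots,t_d$ are the logarithms of the eigenvalues and $\Sigma$ is the set of logarithms of the admitted learning rates. The choice $\Sigma=\R$ is allowed.

\begin{prop}[Hard spectra]\label{prop:lower}
Let $0<\Lambda'<\Lambda$, $0<\rho<\rho'<1$, and $0<c<1-v(\Lambda',\rho')$. For every sufficiently large $d$ there is $\eta_d>0$ with the following property. If $n\in\N$, $p\in\cP_n$, and $\emptyset\ne\Sigma\subset\R$ satisfy $\log^*\min\{n,\#\Sigma\}\le cd$, then there is a Borel set $\Omega\subset[0,\Lambda]^d$ with $|\Omega|\ge\eta_d$ such that
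\begin{equation}\label{eq:hard}
\max_i|p(e^{t_i+\sigma})|>\rho^n\qquad\text{for all }t\in\Omega\text{ and }\sigma\in\Sigma.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $v'=v(\Lambda',\rho')$, take $b$ from Lemma~\ref{lem:cover}, and put
\begin{equation}
\zeta=\frac{1-v'-c}4,\qquad D=\frac1{\Lambda-\Lambda'},\qquad s=\frac{\zeta b}{6D}.
\end{equation}
All implied constants, and the meaning of ``$d$ large'', depend only on $\Lambda,\Lambda',\rho,\rho',c$. By \eqref{eq:positive} we may assume $p\in\cP_n^+$. Let $\kappa$, $r_j$, and $E_j$ be given by Lemma~\ref{lem:cover} for this $s$, and put
\begin{equation}
\begin{gathered}
S=S_n(p,\rho'),\qquad Z=\min\{n,\#\Sigma\},\\
j_0=\lceil d^{1/4}\rceil,\qquad J=Z+d,\qquad F=\bigcup_{j>J}E_j.
\end{gathered}
\end{equation}

\emph{Step 1: A random spectrum.}
By \eqref{eq:v} there is a probability measure on $[0,\Lambda']$ that gives mass at most $v'+\zeta$ to every translate of $S$. Let $\nu$ be its convolution with the uniform distribution on $[0,\Lambda-\Lambda']$. Then $\nu$ is supported in $[0,\Lambda]$, has density at most $D$, and satisfies
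\begin{equation}\label{eq:nu}
\nu(S-\sigma)\le v'+\zeta\qquad\text{for all }\sigma\in\R.
\end{equation}
Divide $[0,\Lambda]$ into consecutive intervals $I_1,\dots,I_d$ of $\nu$-measure $1/d$, which we call \emph{cells}. Choose $t_1,\dots,t_d$ independently, where $t_i\in I_i$ has the law of $\nu$ conditioned on $I_i$. Every $t_i$, and every difference $t_i-t_{i'}$ with $i\ne i'$, has density at most $Dd$. An interval of length $r$ meets at most $Drd+2$ cells, because it contains all the cells it meets except possibly the first and the last.

\emph{Step 2: Two unlikely events.}
Let $\mathcal B_1$ be the event that
\begin{equation}\label{eq:B1}
t_i-t_{i'}\in E_j-E_{j'}\qquad\text{for some }i\ne i'\text{ and }j_0\le j\le j'\le2^j.
\end{equation}
For $j\le j'$, Lemma~\ref{lem:cover}(i) gives $|E_j-E_{j'}|\le8r_j(jj')^2/b^2$. The sum over $j\le j'\le2^j$ is at most $8r_jj^28^j/b^2=128sb^{-2}j^22^{-j}$. Therefore
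\begin{equation}
\mathbb P(\mathcal B_1)\le128\,Dsb^{-2}d^3\sum_{j\ge j_0}j^22^{-j},
\end{equation}
which tends to zero as $d\to\infty$.

The second event is defined in two cases.
\begin{itemize}
\item If $\#\Sigma\le n$, let $\mathcal B_2$ be the event that $t_i+\sigma\in F$ for some $i$ and some $\sigma\in\Sigma$. Lemma~\ref{lem:cover}(i) gives $|F|=O(4^{-J})$, so $\mathbb P(\mathcal B_2)=O(Zd^24^{-J})$.
\item If $\#\Sigma>n$, let $\mathcal B_2$ be the event that $t_i-t_{i'}\in F-F$ for some $i\ne i'$. By Lemma~\ref{lem:cover}(ii), $F$ is covered by $Z=n$ intervals of length $2r_J$. Hence $|F-F|\le4Z^2r_J$ and $\mathbb P(\mathcal B_2)=O(Z^2d^316^{-J})$.
\end{itemize}
Since $Z^2\le4^Z$, we have $\mathbb P(\mathcal B_2)=O(d^34^{-d})$ in both cases. Outside $\mathcal B_2$, for every $\sigma\in\Sigma$ at most one of the points $t_i+\sigma$ lies in $F$.

Let $\Omega=(I_1\times\dots\times I_d)\setminus(\mathcal B_1\cup\mathcal B_2)$. For $d$ large it has probability at least $1/2$, and hence $|\Omega|\ge\eta_d:=\frac12(Dd)^{-d}$.

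\emph{Step 3: Many eigenvalues must be exceptional.}
Suppose that \eqref{eq:hard} fails for some $t\in\Omega$ and $\sigma\in\Sigma$. Then $|p(e^{t_i+\sigma})|\le\rho^n$ for all $i$. Define the \emph{level} of $i$ as the least $j$ with $t_i+\sigma\in E_j$, if there is one.

If $i$ has no level and $|I_i|\le\kappa$, then $I_i\subset S-\sigma$ by Lemma~\ref{lem:cover}(iii). By \eqref{eq:nu}, at most $(v'+\zeta)d+\Lambda/\kappa$ indices therefore have no level. By Step~1 and $\sum_jj^216^{1-j}<3/2$, the number of indices with level below $j_0$ is at most
\begin{equation}
\sum_{j<j_0}\frac{j^2}b\,(4r_jDd+2)\le\frac{6sD}b\,d+\frac{2j_0^3}b=\zeta d+O(d^{3/4}).
\end{equation}
At most one index has a level above $J$. For $d$ large, at least $(1-v'-3\zeta)d=(c+\zeta)d$ indices thus have a level in $[j_0,J]$.

\emph{Step 4: The levels form a tower.}
Let $i\ne i'$ be two of these indices, with levels $j\le j'$. The shift $\sigma$ cancels in the difference, so $t_i-t_{i'}\in E_j-E_{j'}$. Since \eqref{eq:B1} does not occur, $j'>2^j$, and hence $\log^*j'\ge1+\log^*j$. Arranging the levels in increasing order gives
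\begin{equation}
\log^*J\ge(c+\zeta)d-1.
\end{equation}
On the other hand, $J\le2^{\max\{Z,d\}}$, so $\log^*J\le1+cd+\log^*d$. For $d$ large these two bounds contradict each other, and \eqref{eq:hard} follows.
\end{proof}

\section{Upper bounds and the height of the tower}\label{sec:upper}

We now construct schedules that match Proposition~\ref{prop:lower}. Most steps are spent on a polynomial that is nearly optimal in \eqref{eq:v}. The other steps provide one lattice of zeros for each eigenvalue that this polynomial misses.

\subsection{Periodic schedules for GD}

\begin{prop}[One exponential per missed eigenvalue]\label{prop:upper}
Let $\Lambda>0$, $\rho\in(0,1)$, and $0<w<v(\Lambda,\rho)$. There is $C>0$ such that for every $d\in\N$ there are $n\in\N$, $p\in\cP_n^+$, and a finite set $\Sigma\subset\R$ for which
\begin{enumerate}[label=(\roman*)]
\item $\log^*\max\{n,\#\Sigma\}\le(1-w)d+\log^*d+C$, and
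\item for every $t\in[0,\Lambda]^d$ there is $\sigma\in\Sigma$ with $\max_i|p(e^{t_i+\sigma})|\le\rho^n$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
\emph{Step 1: Choices that do not depend on $d$.}
By \eqref{eq:v} and \eqref{eq:positive} there are $R\in\N$ and $f\in\cP_R^+$ such that every probability measure $\nu$ on $[0,\Lambda]$ gives mass greater than $w$ to some translate of $S_R(f,\rho)$. For $\sigma\in\R$ the open sets
\begin{equation}
O_{\sigma,q}=\Bigl\{t\in\R\colon\max_{0\le x\le1/q}|f(e^{t+\sigma+x})|<(1-1/q)\rho^R\Bigr\},\qquad q\in\N,
\end{equation}
increase to $S_R(f,\rho)-\sigma$. The sets $\{\nu\colon\nu(O_{\sigma,q})>w\}$ are weakly open and cover the weakly compact space of probability measures on $[0,\Lambda]$. Hence there are a finite set $\Sigma_0\subset\R$ and a power of two $q_1\ge2$ such that
\begin{equation}\label{eq:coarse}
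\max_{\sigma_0\in\Sigma_0}\nu(O_{\sigma_0,q_1})>w\qquad\text{for every }\nu.
\end{equation}
Choose $L,l\in\N$ with $L\ge\Lambda+2+\max_{\sigma_0\in\Sigma_0}|\sigma_0|$ and $(1-1/q_1)^le^{2L}\le\rho$. Put
\begin{equation}
\omega(x)=e^{2L}\rho^{-lR-1}|f(e^x)|^l,\qquad B=\max\Bigl\{1,\max_{|x|\le L}\omega(x)\Bigr\}.
\end{equation}
Then
\begin{equation}\label{eq:omega}
\omega(t+\sigma)\le1\qquad\text{if }t\in O_{\sigma_0,q_1}\text{ and }\sigma_0\le\sigma\le\sigma_0+1/q_1.
\end{equation}
Finally, choose $A\in\N$ with $2^A\ge2B^{2L}$.

\emph{Step 2: The polynomial and the grid.}
Let $K=\lceil(1-w)d\rceil\in\{1,\dots,d\}$ and $q_{k+1}=2^{Adq_k}$ for $1\le k\le K$. Each $q_k$ divides $q_{k+1}$. The polynomial
\begin{equation}
Q(y)=\prod_{k=1}^K\ \prod_{j=-Lq_k}^{Lq_k-1}\bigl(1-ye^{-j/q_k}\bigr)^{q_K/q_k}
\end{equation}
has degree $m=2LKq_K$. Define
\begin{equation}
n=(lR+1)m,\qquad p=Qf^{lm}\in\cP_n^+,\qquad
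\Sigma=\Sigma_0+\Bigl\{0,\frac1{q_{K+1}},\frac2{q_{K+1}},\dots,1\Bigr\}.
\end{equation}
Both $n$ and $\#\Sigma$ are $O(q_{K+1})$, with constants independent of $d$. The numbers $z_k=2Adq_k$ satisfy $z_{k+1}\le2^{Ad}2^{Adq_k}\le2^{z_k}$. Hence $\log^*q_{K+1}\le K+\log^*(2Aq_1d)$, which proves (i).

For $|x|\le L$, each of the $m$ linear factors of $Q(e^x)$ has modulus at most $e^{2L}$. Thus
\begin{equation}\label{eq:thick}
\rho^{-n}|p(e^x)|\le\omega(x)^m.
\end{equation}
Suppose in addition that, for some $k\le K$, the point $x$ is within distance $1/q_{k+1}$ of $q_k^{-1}\Z\cap[-L,L)$. Since $|1-e^u|\le2|u|$ for $|u|\le1$, at least $q_K/q_k$ of the linear factors have modulus at most $2/q_{k+1}$. In this case
\begin{equation}\label{eq:thin}
\rho^{-n}|p(e^x)|\le B^m\Bigl(\frac2{q_{k+1}}\Bigr)^{q_K/q_k}
=\Bigl(\frac{2B^{2LKq_k}}{2^{Adq_k}}\Bigr)^{q_K/q_k}\le1.
\end{equation}

\emph{Step 3: Tuning.}
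Let $t\in[0,\Lambda]^d$. Apply \eqref{eq:coarse} to the empirical measure of $t_1,\dots,t_d$. After relabeling, there is $\sigma_0\in\Sigma_0$ with $t_i\in O_{\sigma_0,q_1}$ for all $i>K$.

Start with $J_0=[\sigma_0,\sigma_0+1/q_1]$. For $k=1,\dots,K$, the closed interval $J_{k-1}$ has length $1/q_k$, so it contains a point $\sigma_k$ with $t_k+\sigma_k\in q_k^{-1}\Z$. Let $J_k\subset J_{k-1}$ be a closed interval of length $1/q_{k+1}$ that contains $\sigma_k$. The last interval $J_K$ contains a point $\sigma\in\Sigma$.

All sets $t_i+J_0$ lie in $[-L+1,L-1]$. For $i>K$, \eqref{eq:omega} and \eqref{eq:thick} give $|p(e^{t_i+\sigma})|\le\rho^n$. For $i\le K$ we have $|\sigma-\sigma_i|\le1/q_{i+1}$, so \eqref{eq:thin} gives the same bound. This proves (ii).
\end{proof}

\subsection{The height of the tower}\label{ssec:height}

\begin{proof}[Proof of Theorem~\ref{thm:tower}]
Put $\Lambda=\log\chi$, so that $k=\Lambda/\ell(\rho)$.

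For the upper bound let $0<w<v(\Lambda,\rho)$, and take $n$, $\Sigma$, and $p(y)=\prod_{j=1}^n(1-h_jy)$ from Proposition~\ref{prop:upper}. Run GD with the periodic extension of $h_1,\dots,h_n$. Its error polynomials satisfy $p_{in+j}=p^ip_j$. By Lemma~\ref{lem:poly}, for every problem with spectrum in $[1,\chi]$ there is $\sigma\in\Sigma$ with $\fe_n(e^\sigma)\le\rho^n$ and $\limsup_j\fe_j(e^\sigma)^{1/j}\le\rho$. Hence $\cN(d,\chi,\rho)\le n$ and $\cG(d,\chi,\rho)\le\#\Sigma$. In particular, $X_d$ is finite. Letting $w$ increase to $v(\Lambda,\rho)$, we obtain
\begin{equation}\label{eq:up}
\limsup_{d\to\infty}\frac{\log^*X_d}d\le1-v(\Lambda,\rho).
\end{equation}

For the lower bound let $0<\Lambda'<\Lambda$, $\rho<\rho_1<\rho'<1$, and $0<c<1-v(\Lambda',\rho')$. Let $d$ be so large that Proposition~\ref{prop:lower} applies with $\rho_1$ in place of $\rho$. Fix a linearizable optimizer on $\R^d$ with error polynomials $p_n$. For $t\in[0,\Lambda]^d$ consider the problem $\cL_t(\theta)=\frac12\sum_ie^{t_i}\theta_i^2$, $\psi=0$.

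If $\log^*n\le cd$, then Proposition~\ref{prop:lower} with $\Sigma=\R$ gives a $t$ such that $\fe_n(\gamma)>\rho_1^n$ for $\cL_t$ and every $\gamma>0$. Therefore $\log^*\cN(d,\chi,\rho)>cd$.

Next let $\Gamma\subset(0,\infty)$ be finite and nonempty with $\log^*\#\Gamma\le cd$. For every $n$, apply Proposition~\ref{prop:lower} to $p_n$ and $\Sigma=\log\Gamma$. This gives sets $\Omega_n\subset[0,\Lambda]^d$ with $|\Omega_n|\ge\eta_d$. Since the cube has finite measure, some $t$ lies in infinitely many $\Omega_n$. For $\cL_t$ we then have $\limsup_n\fe_n(\gamma)^{1/n}\ge\rho_1>\rho$ for every $\gamma\in\Gamma$. Therefore $\log^*\cG(d,\chi,\rho)>cd$.

We conclude that
\begin{equation}\label{eq:low}
\liminf_{d\to\infty}\frac{\log^*X_d}d\ge1-v(\Lambda',\rho')
\qquad\text{for all }\Lambda'\in(0,\Lambda),\ \rho'\in(\rho,1).
\end{equation}
Now let $\Lambda'\uparrow\Lambda$ and $\rho'\downarrow\rho$. Items (i) and (ii) follow from \eqref{eq:up}, \eqref{eq:low}, and Corollary~\ref{cor:v}.
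\end{proof}

\end{document}
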